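# Identifying the Physical Calibration Parameter from Gradual and Abrupt System Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

The physical parameter of an imperfect simulator is confounded with the model discrepancy, so calibration methods usually replace it by a best-fitting parameter. We show that nonstationarity can remove this confounding, and we determine by how much. We assume a smooth simulator that satisfies a curvature condition, i.i.d. inputs, Gaussian noise, and a known bound on how fast the discrepancy changes in time. The discrepancy is otherwise an arbitrary bounded function of the input.

For every stream away from the boundary of the model, we find the radius of the identified set up to constants. We then construct online confidence sets that are valid for all parameter paths. After a single jump, under a Hölder bound on the discrepancy drift, their size is optimal up to a square-root logarithmic factor. Finally, we consider parameter paths of exact roughness $\alpha\in(0,1)$ and discrepancies that are $\beta$-Hölder in time, with $\beta\le1$. The current physical parameter is uniformly consistently estimable if and only if $\beta>\alpha$. We find the minimax rate with no logarithmic gap. It has four regimes, and in one of them the unknown discrepancy does not slow the rate at all.

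## 1 Introduction

Calibration relates a simulator $f(x,\theta)$ to a physical response through the decomposition $\zeta(x)=f(x,\theta)+\delta(x)$ of Kennedy and O'Hagan [13]. In a digital twin, $\theta$ is often a physical quantity, such as a wear coefficient or an arrival rate, and the operator wants its true value. Data from a stationary system cannot supply that value, because a change in $\theta$ can be cancelled by a change in the discrepancy $\delta$.

Projected calibration avoids the difficulty by defining $\theta$ as the best $L_2$ fit [19, 23]. Xu and Park [24] carry this approach to data streams in which the parameter and the discrepancy both evolve, and they restart their filter when the system jumps. They note as a limitation that the projected target need not be the physical parameter.

The changes of the system are themselves evidence about the physical parameter. Suppose it moves from $a$ to $b$ while the discrepancy stays fixed. The two responses then differ by $f(\cdot,a)-f(\cdot,b)$, which contains no discrepancy. For a simulator that is linear in $\theta$, this difference reveals only $a-b$. If the simulator traces a suitably curved surface, each nonzero chord occurs only once, and the difference reveals both $a$ and $b$. We determine how much of this information survives when the discrepancy also moves, the parameter path is unknown, and the data are noisy.

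**Contributions.** The results hold under the smoothness and curvature assumptions of Section 3, with a known bound on the drift of the discrepancy.

**(i) The identified set.** One explicit functional of the parameter path gives the radius of the identified set up to constants. The matching lower bound holds at every stream that has slack in the model constraints (Theorem 1).

**(ii) Online confidence sets.** We give finite-sample confidence sets for time averages of the physical parameter, with no assumption on its path (Theorem 2). For a single jump and a Hölder drift bound, no valid confidence set is smaller by more than a square-root logarithmic factor (Theorem 3).

**(iii) The minimax rate under gradual change.** For paths of exact roughness $\alpha<1$ and discrepancies of temporal smoothness $\beta\le1$, we find the consistency threshold and the minimax rate (Theorem 4). The optimal estimator does not need to know $\alpha$.

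## 2 Related Work

**Calibration and physical parameters.** Brynjarsdóttir and O'Hagan [4] show that learning a physical parameter in the static model requires prior information about the discrepancy. Projected and orthogonal formulations [16, 19, 23] obtain identifiability by choosing a target. Li and Xiong [14] identify the physical parameter by prescribing averages of the discrepancy, and Wang [21] uses an input region on which it vanishes. Multiple responses can sharpen the posterior [2, 20]. We place no restriction on the shape of the discrepancy, and instead restrict how it changes in time.

**Identification from variation.** The closest qualitative precedent is a remark of Bach [3] in data assimilation: a constant bias in a nonlinear forecast model can become identifiable because the Jacobian varies over the attractor. With a static discrepancy, our problem is also related to fitting a curve through noisy points at unknown positions [6]. Nonstationarity is a known source of identification in econometrics [17] and in nonlinear independent component analysis [12]. To our knowledge, neither the identified set nor the optimal rates were known for a calibration parameter under a drifting discrepancy.

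**Roughness and confounding.** In spatial regression, estimability of a slope depends on the roughness of the covariate relative to the confounder [7], and minimax rates are available [11]. There the covariate is measured and the target is a fixed coefficient. Here the rough signal is the latent target itself, and its level appears only through the curvature of the simulator.

**Tools.** Our sufficient condition for curvature is the analogue of Chen's strong identifiability for mixtures [5]. We also borrow multiscale confidence regions [8], self-similarity conditions [9, 15], split-sample cross products [1], and moment comparison for Gaussian mixtures [22].

## 3 Problem Setup

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $F_X$ be a design distribution on a Euclidean input space. We write $f(a)$ for the function $f(\cdot,a)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the $L_2(F_X)$ norm of a function.

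At each time $t=1,\dots,T$, with $T\ge2$, we observe a batch of fixed size $K\ge3$:
$$
y_{t,i}=\zeta_t(x_{t,i})+\epsilon_{t,i},\qquad \zeta_t=f(\theta_t)+\delta_t,\qquad i=1,\dots,K.
$$
The inputs $x_{t,i}\sim F_X$ and errors $\epsilon_{t,i}\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are all independent. A *stream* is a deterministic sequence $(\theta_t,\delta_t)_{t\le T}$. This is the observation model of [24], except that $\theta_t$ is now the physical parameter and is not defined by projection.

Fix $B>0$ and a pseudometric $D$ on $\{1,\dots,T\}$, called the *drift bound*. The model $\mathcal M(D)$ consists of the streams with
$$
\theta_t\in\Theta,\qquad \sup_x|\delta_t(x)|\le B,\qquad \|\delta_s-\delta_{s'}\|\le D(s,s'). \tag{1}
$$
A static discrepancy corresponds to $D\equiv0$. Some bound of this kind is needed, since otherwise the discrepancy could account for all variation in the response.

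Fix a compact convex subset $\Theta_0$ of the interior of $\Theta$. A stream has *slack* if it satisfies (1) with $\Theta_0$, $B/2$ and $D/2$ in place of $\Theta$, $B$ and $D$.

**Assumption 1 (Smoothness).** The map $f(x,\cdot)$ is $C^3$ on an open neighbourhood of $\Theta$. It and its derivatives up to order three are bounded uniformly in $x$ and $\theta$.

**Assumption 2 (Curvature).** There are $\kappa>0$ and a vector $\phi=(\phi_1,\dots,\phi_p)$ of bounded orthonormal functions in $L_2(F_X)$ such that $m(a)=\int\phi(x)f(x,a)\,dF_X(x)$ satisfies
$$
\|m(a)-m(b)-m(a')+m(b')\|\ge\kappa\,\|a-b\|\,\|a-a'\|\qquad\text{for all }a,b,a',b'\in\Theta. \tag{2}
$$

Both assumptions are in force throughout. The second concerns only the simulator, so it can be checked before any data arrive.

**Proposition 1 (A sufficient condition for curvature).** *Let Assumption 1 hold. Suppose that for any distinct $a_1,\dots,a_r\in\Theta$ with $r\le4$, the functions $\partial_\theta^{\iota}f(a_j)$, for $j\le r$ and multi-indices $|\iota|\le2$, are linearly independent in $L_2(F_X)$. Then Assumption 2 holds.*

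Exponential polynomials with distinct frequencies are linearly independent. Proposition 1 therefore covers the benchmark simulator $\sin(\theta x)+5x$ of [24], with uniform inputs on $[0,1]$ and $\Theta\subset(0,\infty)$. It also covers $\exp(-\theta^\top x)$ with uniform inputs on a cube, in any dimension.

Our procedures use three independent copies of a feature vector from each batch:
$$
Z_s^{(i)}=y_{s,i}\,\phi(x_{s,i}),\qquad \mathbb EZ_s^{(i)}=\mu_s=m(\theta_s)+g_s,\qquad g_s=\int\phi\,\delta_s\,dF_X,\qquad i=1,2,3.
$$
These vectors are uniformly sub-Gaussian, and $\|g_s-g_{s'}\|\le D(s,s')$.

Constants $c,C>0$ may depend on $f,\phi,\kappa,\Theta,\Theta_0,B,K,\sigma$, and on the fixed exponents and class constants introduced below. They do not depend on $T$ or on the stream. In Theorems 1 and 2 they do not depend on $D$.

## 4 Identification of the Physical Parameter

For a stream in $\mathcal M(D)$, the *identified set* $\mathcal I_t$ consists of the values $\theta'_t$ taken by streams in $\mathcal M(D)$ with the same responses $\zeta_1,\dots,\zeta_T$. Define
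$$
\varrho_t=1\wedge\min_{s,s':\ \theta_s\ne\theta_{s'}}\left\{D(t,s)+\frac{D(s,s')}{\|\theta_s-\theta_{s'}\|}\right\},
$$
with $\varrho_t=1$ for a constant path.

**Theorem 1 (Radius of the identified set).** *For every drift bound $D$, every stream in $\mathcal M(D)$ and every $t$, the set $\mathcal I_t$ lies in the closed ball of radius $C\varrho_t$ about $\theta_t$. If the stream has slack, $\mathcal I_t$ contains the ball of radius $c\varrho_t$ about $\theta_t$.*

*Interpretation.* The ratio in $\varrho_t$ is the error with which the chord between times $s$ and $s'$ locates $\theta_s$. The term $D(t,s)$ is the cost of carrying that information to time $t$. The size of the discrepancy does not enter. There are three useful special cases.

- If the discrepancy is static, one change of the parameter identifies the whole path.
- If the parameter is constant, the classical non-identifiability returns. Thus a restart that discards all batches before a jump, and keeps only a constant segment, also discards the identification of the physical parameter.
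- Suppose the discrepancy may move with the parameter, but accounts for at most a fraction $\varepsilon\le1/2$ of each change in response. This is the case $D(s,s')=\varepsilon\|\zeta_s-\zeta_{s'}\|$. Then $\|\zeta_s-\zeta_{s'}\|\asymp\|\theta_s-\theta_{s'}\|$, so $\varrho_t\asymp\varepsilon$ for every nonconstant path.

Curvature cannot be dropped. If $B\ge2\sup|f|$, the first conclusion of Theorem 1 implies inequality (2) with $f$ in place of $m$, for some $\kappa>0$ (Appendix A.3).

## 5 Online Recovery under Abrupt and Gradual Changes

### 5.1 Confidence sets for arbitrary paths

For an interval $I$ of batches and a sequence $z$, let $\bar z_I$ be its average over $I$, and put
$$
V_I(z)=\frac1{|I|}\sum_{s\in I}\|z_s-\bar z_I\|^2,\qquad D(I)=\max_{s,s'\in I}D(s,s'),\qquad D(I,I')=\min_{s\in I,\,s'\in I'}D(s,s').
$$
Averaging over $I$ reduces the noise, but it moves the mean off the simulator surface by an amount of order $V_I(\theta)$. We estimate this effect from the data. Let $\widehat V_I$ be the quantity
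$$
\frac1{|I|}\sum_{s\in I}\langle Z^{(1)}_s,Z^{(2)}_s\rangle-\langle\bar Z^{(1)}_I,\bar Z^{(2)}_I\rangle,
$$
clipped to $[0,1]$. For $\eta\in(0,1/2]$ and $\lambda=\log(T/\eta)$, define
$$
\widehat r_I=C_0\big(\sqrt{\lambda/|I|}+\widehat V_I+D(I)\big),\qquad r_I=\sqrt{\lambda/|I|}+V_I(\theta)+D(I).
$$
Here $C_0$ is a sufficiently large constant determined by $f,\phi,\kappa,\Theta,B,\sigma$. A pair $(a,b)\in\Theta^2$ *fits* the intervals $(I,I')$ if
$$
\|\bar Z^{(1)}_I-\bar Z^{(1)}_{I'}-m(a)+m(b)\|\le\widehat r_I+\widehat r_{I'}+D(I,I').
$$
For a target interval $G\subset[1,t]$, let $\mathcal C_t(G)$ be the set of $a\in\Theta$ with the following property. For all intervals $I,I'\subset[1,t]$, there are $a_1,a_2\in\Theta$ such that $(a,a_1)$ fits $(G,I)$ and $(a_1,a_2)$ fits $(I,I')$. This set uses only the first $t$ batches.

**Theorem 2 (Simultaneous confidence sets).** *For every stream in $\mathcal M(D)$, the following holds with probability at least $1-\eta$. For all $t\le T$ and all intervals $G\subset[1,t]$, we have $\bar\theta_G\in\mathcal C_t(G)$ and*
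$$
\sup_{a\in\mathcal C_t(G)}\|a-\bar\theta_G\|\le C\left[r_G+\min_{I,I'\subset[1,t]}\left\{D(G,I)+\frac{r_I+r_{I'}+D(I,I')}{\|\bar\theta_I-\bar\theta_{I'}\|}\right\}\right].
$$

*Interpretation.* This is the noisy counterpart of Theorem 1. The set benefits from the best pair of intervals without being told where the changes are. Since the guarantee is simultaneous, $G$ may be selected by any change-point detector.

### 5.2 Abrupt changes

Let $D(s,s')=\nu|s-s'|^\beta$, with $\nu\in[0,1]$ and $\beta\in(0,1]$. Consider a path equal to $a$ up to time $\tau$ and to $b\ne a$ on $G=(\tau,T]$, where $1\le\tau<T$. Put $n=\min(\tau,T-\tau)$ and
$$
\varrho^{\rm jump}=1\wedge\left\{\nu(T-\tau)^\beta+\frac{n^{-1/2}+\nu^{1/(2\beta+1)}}{\|a-b\|}\right\}.
$$

**Theorem 3 (The information in one jump).** *Consider a stream in $\mathcal M(D)$ with this path. The constants below do not depend on $\nu$.*

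*(a) With probability at least $1-\eta$, the set $\mathcal C_T(G)$ contains $b$ and has diameter at most $C\sqrt\lambda\,\varrho^{\rm jump}$.*

*(b) Suppose the stream has slack. Let $\mathcal C$ be any confidence set for $\bar\theta_G$ with coverage at least $0.9$ throughout $\mathcal M(D)$. Under this stream, $\mathcal C$ has diameter at least $c\varrho^{\rm jump}$ with probability at least $0.7$.*

*Interpretation.* With a static discrepancy, a jump of fixed size gives the parametric order $n^{-1/2}$. With a drifting discrepancy, only the batches near the jump help to locate the parameter. That information then ages at the speed of the drift.

### 5.3 Gradual changes

Gradual change supplies many small chords, which may each be lost in the noise. For $\ell$ a power of two and $j\ge1$, let
$$
I_{\ell,j}=\big(T-2\ell j,\ T-2\ell(j-1)\big].
$$
Let $\Delta_{\ell,j}z$ be the average of $z$ over the later half of $I_{\ell,j}$ minus its average over the earlier half.

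Fix $\alpha\in(0,1)$, $\beta\in(0,1]$ and $L,A_0,A_1>0$. The class $\mathcal R_T$ consists of the streams in $\mathcal M(D)$, with $D(s,s')=L(|s-s'|/T)^\beta$, that satisfy
$$
\|\theta_s-\theta_{s'}\|\le A_1\Big(\frac{|s-s'|}{T}\Big)^\alpha,\qquad \frac1n\sum_{j=1}^n\|\Delta_{\ell,j}\theta\|^2\ge A_0^2\Big(\frac\ell T\Big)^{2\alpha}. \tag{3}
$$
The second inequality is required for all powers of two $\ell$ and all $n\ge\log T$ with $2n\ell\le T$. We say that such a path has *exact roughness* $\alpha$. A lower bound on movement is needed because constant paths are not identified. The value $\alpha=1/2$ is the scaling of a random walk.

For $\beta>\alpha$, let $\gamma=\max(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$, where
$$
\gamma_0=2+\frac1\alpha,\qquad
\gamma_1=\frac{2\beta}{\beta-\alpha}+\frac1\beta,\qquad
\gamma_2=\frac{2\alpha+2\beta+1}{2(\beta-\alpha)}+\frac1{2\beta},\qquad
\gamma_3=\frac1{\beta-\alpha}.
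$$

**Theorem 4 (Minimax rate for the physical parameter).** *Suppose $A_0$ is below a positive threshold depending only on $\alpha$, $A_1$ and $\Theta$. For all sufficiently large $T$,*
$$
\inf_{\widehat\theta}\ \sup_{\mathcal R_T}\ \mathbb E\|\widehat\theta-\theta_T\|\ \asymp\
\begin{cases}1,&\beta\le\alpha,\\ T^{-1/\gamma},&\beta>\alpha,\end{cases}
$$
*where the infimum is over all estimators based on the $T$ batches. For $\beta>\alpha$, the rate is attained by an estimator that does not use $\alpha$, $A_0$ or $A_1$.*

*Interpretation.* The physical parameter can be learned exactly when it is rougher in time than the discrepancy. Each of the four exponents is the largest for some $(\alpha,\beta)$.

| Largest exponent | What limits accuracy | Example $(\alpha,\beta)$ | Rate |
|---|---|---|---|
| $\gamma_0$ | Tracking, as if the discrepancy were known | $(1/3,\,1)$ | $T^{-1/5}$ |
| $\gamma_1$ | Chords that stand above the noise | $(1/2,\,1)$ | $T^{-1/5}$ |
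| $\gamma_2$ | Chords below the noise, usable only in aggregate | $(1/3,\,1/2)$ | $T^{-1/9}$ |
| $\gamma_3$ | The width of the identified set | $(1/6,\,1/5)$ | $T^{-1/30}$ |

For a discrepancy that is Lipschitz in time, the rate equals the known-discrepancy rate exactly when $\alpha\le\sqrt2-1$.

The estimator first uses Theorem 2 to select a patch on which the simulator surface is a graph. It then searches for the tangential component of the discrepancy. At a wrong value, the fluctuations of the parameter leak into the normal residuals. The estimator minimizes a cross-product estimate of the energy of that leakage. Appendix C gives the construction.

## 6 Conclusion

For a curved simulator, changes in the physical parameter can separate it from a discrepancy of arbitrary shape, provided the discrepancy changes more slowly. We quantified this effect for arbitrary paths without noise, for a noisy jump, and for rough gradual drift. For an online calibration system, the practical consequence is that a summary of the batches before a change is worth keeping even when the filter is restarted.

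# Appendix

**Appendix organization.** Appendix A proves Proposition 1 and Theorem 1. Appendix B proves Theorems 2 and 3. Appendices C and D prove the upper and lower bounds of Theorem 4. Appendix E discusses limitations.

**Notation.** The symbol $\nabla$ denotes a derivative, and $\mathbf e$ is a fixed unit vector in $\mathbb R^d$. The Kullback–Leibler divergence between the data laws of two streams is $\frac K{2\sigma^2}\sum_s\|\zeta_s-\zeta'_s\|^2$.

## A Curvature and Identification

### A.1 Consequences of the assumptions

In (2), take $a'=b'$ at distance at least $\operatorname{diam}(\Theta)/2$ from $a$. With Assumption 1, this gives
$$
c\|a-b\|\le\|m(a)-m(b)\|\le C\|a-b\|,\qquad\text{and hence}\qquad\|\nabla m(a)z\|\ge c\|z\|. \tag{4}
$$
For interior $a$, apply (2) with $b=a+\varepsilon z$, $a'=a+\varepsilon z'$ and $b'=a+\varepsilon(z+z')+\varepsilon^2y$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives
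$$
\|\nabla^2m(a)[z,z']+\nabla m(a)y\|\ge\kappa\|z\|\|z'\|\qquad\text{for all }z,z',y\in\mathbb R^d. \tag{5}
$$
By continuity, the derivative bounds in (4) and (5) hold on all of $\Theta$.

The function $H(a,u)=f(a)-f(a+u)$ is the discrepancy that cancels a parameter shift by $u$. Let $a,a'$ lie in a fixed compact convex subset of the interior of $\Theta$, and let $u,u'$ be small. Assumption 1 gives
$$
\sup_x|H(a,u)|\le C\|u\|,\qquad \sup_x|H(a,u)-H(a',u')|\le C\big(\|u-u'\|+\|u\|\|a-a'\|\big). \tag{6}
$$

### A.2 Proof of Proposition 1

For a quadruple $(a,b,a',b')$ and a function $g$ on $\Theta$, write
$$
\square g=g(a)-g(b)-g(a')+g(b'),\qquad z=a-b-a'+b',\qquad N=\|z\|+\|a-b\|\|a-a'\|.
$$
Let $J$ and $J'$ be the averages of $\nabla g$ over the segments $[b,a]$ and $[b',a']$. Then $\square g=(J-J')(a-b)+J'z$. Since $\|b-b'\|\le\|a-a'\|+\|z\|$, it follows that $|\square g|\le C\|g\|_{C^2}N$.

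In the other direction, $\square\theta=z$ and
$$
\square(\theta\theta^\top)=(a-b)(a-a')^\top+(a-a')(a-b)^\top+O(\|z\|).
$$
So some monomial $g$ of degree one or two has $|\square g|\ge cN$.

Take an orthonormal basis $\phi_1,\phi_2,\dots$ of $L_2(F_X)$ consisting of bounded functions. Suppose that for each $p$, inequality (2) fails with $\kappa=1/p$ for the first $p$ functions (all of them, if there are fewer). Let $\square_p$ and $N_p>0$ correspond to a violating quadruple.

The functionals $\square_p/N_p$ are bounded on $C^2$. Along a subsequence, the quadruples converge and the functionals converge weak-$*$ to some $\Lambda$. The monomial bound shows that $\Lambda\neq0$.

Thus $\Lambda$ is a nonzero distribution of order at most two, supported on at most four points. Such a distribution is a linear combination of derivatives of order at most two at those points [10, Theorem 2.3.4]. By construction, $\Lambda$ annihilates $a\mapsto\langle\phi_j,f(a)\rangle$ for every $j$. The same linear combination of derivatives of $f$ therefore vanishes in $L_2(F_X)$, a contradiction. ∎

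### A.3 Proof of Theorem 1

*Outer ball.* Let $(\theta',\delta')$ have the same responses. Then $m(\theta_s)-m(\theta'_s)=g'_s-g_s$ for all $s$. Subtracting this identity at times $s$ and $s'$, and using (2), gives
$$
\kappa\|\theta_s-\theta_{s'}\|\,\|\theta_s-\theta'_s\|\le2D(s,s').
$$
Subtracting it at times $t$ and $s$, and using (4), gives
$$
c\|\theta_t-\theta'_t\|\le C\|\theta_s-\theta'_s\|+2D(t,s).
$$
Combine the two bounds and minimize over $s,s'$. Boundedness of $\Theta$ accounts for the truncation at one.

*Inner ball.* Assume $\varrho_t>0$, and let $\|u\|\le\varepsilon\varrho_t$ for a small constant $\varepsilon$. Define
$$
u_s=\big(1-D(t,s)/\varrho_t\big)_+u,\qquad \theta'_s=\theta_s+u_s,\qquad\delta'_s=\delta_s+H(\theta_s,u_s).
$$
The responses are unchanged, and $\theta'_t=\theta_t+u$. The triangle inequality for $D$ gives $\|u_s-u_{s'}\|\le\varepsilon D(s,s')$. The definition of $\varrho_t$ gives
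$$
\|u_s\|\,\|\theta_s-\theta_{s'}\|\le\varepsilon\big(\varrho_t-D(t,s)\big)_+\|\theta_s-\theta_{s'}\|\le\varepsilon D(s,s').
$$
By (6) and slack, the new stream lies in $\mathcal M(D)$ when $\varepsilon$ is small. ∎

*Necessity of curvature.* Take $T=2$ and $a\ne b$. The stream $\theta=(a,b)$, $\delta=0$ has the same responses as the stream $\theta'=(a',b')$, $\delta'=(f(a)-f(a'),\,f(b)-f(b'))$. Both lie in $\mathcal M(D)$ for $D(1,2)=\|\square f\|$, provided $B\ge2\sup|f|$. The outer-ball conclusion then gives $\|a-a'\|\le C\|\square f\|/\|a-b\|$.

## B Confidence Sets and Abrupt Changes

### B.1 Proof of Theorem 2

The variables $\langle Z_s^{(1)},Z_s^{(2)}\rangle$ are independent and uniformly sub-exponential, with means $\|\mu_s\|^2$. Apply the sub-Gaussian and Bernstein inequalities, with a union bound over at most $T^2$ intervals. With probability at least $1-\eta$, every interval $I$ satisfies
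$$
\|\bar Z^{(i)}_I-\bar\mu_I\|\le C\sqrt{\lambda/|I|},\qquad i=1,2, \tag{7}
$$
and, if $|I|\ge\lambda$, the unclipped version of $\widehat V_I$ is within $C\sqrt{\lambda/|I|}$ of $V_I(\mu)$. We work on this event. Since $V_I(\mu)\le C$ and $\widehat V_I\le1$, all intervals satisfy
$$
V_I(\mu)\le C\big(\widehat V_I+\sqrt{\lambda/|I|}\big),\qquad\widehat V_I\le V_I(\mu)+C\sqrt{\lambda/|I|}.
$$

The identity $V_I(z)=\frac1{2|I|^2}\sum_{s,s'\in I}\|z_s-z_{s'}\|^2$ and (4) give $V_I(m(\theta))\asymp V_I(\theta)$. The identity also gives $V_I(g)\le CD(I)$, because $g$ is bounded. Hence
$$
V_I(\theta)\le C\big(V_I(\mu)+D(I)\big),\qquad V_I(\mu)\le C\big(V_I(\theta)+D(I)\big).
$$
Taylor expansion about $\bar\theta_I$ gives $\|\overline{m(\theta)}_I-m(\bar\theta_I)\|\le CV_I(\theta)$. For large $C_0$, we conclude that
$$
\|\bar Z^{(1)}_I-m(\bar\theta_I)-g_s\|\le\widehat r_I\le Cr_I\qquad\text{for all }I\text{ and all }s\in I.
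$$
Therefore $(\bar\theta_I,\bar\theta_{I'})$ fits $(I,I')$ for every pair of intervals. This proves coverage.

Now let $a\in\mathcal C_t(G)$. Fix $I,I'$ and the corresponding $a_1,a_2$. Both $(a_1,a_2)$ and $(\bar\theta_I,\bar\theta_{I'})$ fit $(I,I')$, so (2) gives
$$
\kappa\|\bar\theta_I-\bar\theta_{I'}\|\,\|a_1-\bar\theta_I\|\le C\big(r_I+r_{I'}+D(I,I')\big).
$$
Both $(a,a_1)$ and $(\bar\theta_G,\bar\theta_I)$ fit $(G,I)$, so (4) gives
$$
\|a-\bar\theta_G\|\le C\big(\|a_1-\bar\theta_I\|+r_G+r_I+D(G,I)\big).
$$
Since $\Theta$ is bounded, $r_I\le Cr_I/\|\bar\theta_I-\bar\theta_{I'}\|$. Combining the bounds proves the theorem. ∎

### B.2 Proof of Theorem 3

Write $h=\|a-b\|$ and $\nu_*=\nu^{1/(2\beta+1)}$.

*Part (a).* Let $\ell=\min(n,\lceil\nu_*^{-2}\rceil)$, with $\ell=n$ if $\nu=0$. Take $I=(\tau,\tau+\ell]$ and $I'=(\tau-\ell,\tau]$. The path is constant on each of $I,I',G$, and $D(G,I)=0$. Moreover,
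$$
r_I+r_{I'}+D(I,I')\le C\sqrt\lambda\,(n^{-1/2}+\nu_*),\qquad r_G\le\sqrt{\lambda/n}+\nu(T-\tau)^\beta.
$$
Theorem 2 and boundedness of $\Theta$ give the claim.

*Part (b).* We construct three alternative streams, each of the form $\theta'_s=\theta_s+u_s$ and $\delta'_s=\delta_s+\chi_s$. The constant $\varepsilon>0$ is small, and all bounds on $\chi$ come from (6).

1. Take $u_s=\varepsilon\big(1\wedge\nu(s-\tau)_+^\beta\big)\mathbf e$ and $\chi_s=H(b,u_s)$. The responses are unchanged, and $\|\chi_s-\chi_{s'}\|\le C\varepsilon D(s,s')$. Also $\|\bar u_G\|\ge c\varepsilon\big(1\wedge\nu(T-\tau)^\beta\big)$.

2. Take $u_s=u=\varepsilon(1\wedge n^{-1/2}/h)\mathbf e$. Let $\chi_s$ be constant, equal to $H(a,u)$ or $H(b,u)$ according to which segment is longer. The responses differ on at most $n$ batches, each by at most $C\|u\|h$. The divergence is at most $C\varepsilon^2$.

3. If $\nu>0$, take $u_s=u=\varepsilon(1\wedge\nu_*/h)\mathbf e$, put $\ell=\lceil\nu_*^{-2}\rceil$, and set
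$$
\chi_s=H(a,u)+\big(1\wedge(s-\tau)_+/\ell\big)\{H(b,u)-H(a,u)\}.
$$
Then $\|\chi_s-\chi_{s'}\|\le C\varepsilon\nu_*(|s-s'|/\ell)^\beta\le C\varepsilon D(s,s')$. The responses differ on at most $\ell$ batches, so the divergence is at most $C\varepsilon^2\ell\nu_*^2\le 2C\varepsilon^2$.

For small $\varepsilon$, all three alternatives lie in $\mathcal M(D)$. By Pinsker's inequality, their laws are within total variation distance $0.1$ of the original law. One of them moves $\bar\theta_G$ by at least $c\varrho^{\rm jump}$. Under the original stream, $\mathcal C$ contains both values with probability at least $0.9+0.8-1=0.7$. ∎

## C Upper Bound in Theorem 4

The case $\beta\le\alpha$ is immediate because $\Theta$ is bounded. Assume $\beta>\alpha$.

### C.1 Tuning

Put $\rho=T^{-1/\gamma}$ and $\rho_0=T^{-1/\gamma_0}\le\rho$. Choose powers of two $\ell,k$ and an integer $n$ such that, with $w=2n\ell$,
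$$
\ell\asymp T\rho^{1/(\beta-\alpha)},\qquad w\asymp T\rho^{1/\beta},\qquad k\asymp T^{2\alpha/(2\alpha+1)}. \tag{8}
$$
Such an $\ell\ge1$ exists because $\gamma\ge\gamma_3$. The integer $n$ grows like a positive power of $T$, and $w+k=o(T)$. Put $h=(\ell/T)^\alpha$, which tends to zero. Direct substitution gives
$$
(\ell/T)^\beta\asymp h\rho,\qquad (w/T)^\beta\asymp\rho,\qquad \rho^2n\ell h^2\asymp T\rho^{\gamma_1},\qquad\rho^2n\ell^2h^4\asymp(T\rho^{\gamma_2})^2. \tag{9}
$$
Since $\gamma\ge\gamma_1$ and $\gamma\ge\gamma_2$, it follows that
$$
\frac h{\sqrt{n\ell}}+\frac1{\ell\sqrt n}\le Ch^2\rho. \tag{10}
$$
We abbreviate $I_j=I_{\ell,j}$ and $\Delta_j=\Delta_{\ell,j}$. For $M=(M_1,\dots,M_n)$, write $\|M\|_n^2=n^{-1}\sum_j\|M_j\|^2$.

### C.2 Local graphs and the estimator

Fix $a_*\in\Theta$. Choose orthonormal coordinates in $\mathbb R^p$ with origin $m(a_*)$, whose first $d$ axes span the range of $\nabla m(a_*)$. Write $m=(m_1,m_2)$ in these coordinates.

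By (4), $m_1$ has a local $C^3$ inverse near $0$, and $m_2=q\circ m_1$ with $q\in C^3$ and $\nabla q(0)=0$. By (5), $\|\nabla^2q(0)[z,z']\|\ge c\|z\|\|z'\|$. Hence there is $r_*>0$ such that $m_1^{-1}$ is bi-Lipschitz on the ball of radius $4r_*$, and
$$
\|\{\nabla q(z)-\nabla q(z')\}y\|\ge c\|z-z'\|\|y\|\qquad\text{whenever }\|z\|,\|z'\|\le3r_*. \tag{11}
$$
Using a cutoff, extend $q$ from the ball of radius $3r_*$ to $\mathbb R^d$ with bounded derivatives up to order three. We call $U=m_1^{-1}(\{\|z\|<r_*\})$ a *patch*. Fix finitely many patches that cover $\Theta$.

In the coordinates of one patch, write $Z^{(i)}_s=(P_s^{(i)},Q_s^{(i)})$, $g_s=(v_s,v_s')$ and $\vartheta_s=m_1(\theta_s)$. Put $z_s=\mathbb EP_s^{(i)}=\vartheta_s+v_s$.

Divide time into cells of length $k$, counting back from $T$. Let $\widehat z_s$ be the average of $P^{(3)}$ over the cell containing $s$. For $v\in\mathbb R^d$ and $i=1,2$, define
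$$
R_j^{(i)}(v)=\Delta_j\Big[Q_s^{(i)}-q(\widehat z_s-v)-\nabla q(\widehat z_s-v)\,(P^{(i)}_s-\widehat z_s)\Big],\qquad
S(v)=\frac1n\sum_{j=1}^n\langle R^{(1)}_j(v),R_j^{(2)}(v)\rangle.
$$
The *candidates* are the points $v\in\rho\mathbb Z^d$ with $\|\widehat z_T-v\|\le2r_*$. Let $\widehat v$ minimize $S$ over the candidates. The *patch estimator* $\widehat\theta$ is the projection of $m_1^{-1}(\widehat z_T-\widehat v)$ onto $\Theta$.

### C.3 Risk within a patch

**Proposition 2.** *Suppose the tuning satisfies (8), and the grid mesh is of order $\rho$. For large $T$, every stream in $\mathcal R_T$ with $\theta_T\in U$ satisfies $\mathbb E\|\widehat\theta-\theta_T\|\le C\rho$.*

*Proof.* For large $T$, the parameters $\theta_s$ with $s\in(T-w,T]$ lie in $m_1^{-1}(\{\|z\|<2r_*\})$. For these times, $\mathbb EQ_s^{(i)}=q(\vartheta_s)+v'_s$.

Condition on the third copy $Z^{(3)}$, and split $R^{(i)}_j(v)=M_j(v)+N_j^{(i)}(v)$ into its conditional mean and centred noise. With $u_s=v_s-v$ and $\Gamma(\vartheta,u)=q(\vartheta)-q(\vartheta+u)$, we have
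$$
M_j(v)=\Delta_j\big[v'_s+\Gamma(\vartheta_s,u_s)\big]+\Delta_jE(v),
$$
where
$$
E_s(v)=q(z_s-v)-q(\widehat z_s-v)-\nabla q(\widehat z_s-v)(z_s-\widehat z_s).
$$
Fix a reference time $s_j\in I_j$ for each $j$.

*Step 1: the preliminary estimate.* The bias of $\widehat z_s$ is at most $C(k/T)^\alpha$, and its stochastic error has order $k^{-1/2}$. Therefore $\mathbb E\|\widehat z_s-z_s\|^4\le C\rho_0^4$. Let $\mathcal E_j=\sup_v\|\Delta_jE(v)\|$. There are two cases.

- If $k\le\ell$, then $\rho_0\le Ch$. The bound $\|E_s(v)\|\le C\|\widehat z_s-z_s\|^2$ gives $\mathbb E\mathcal E_j^2\le C\rho_0^4\le Ch^2\rho_0^2$.
- If $k\ge2\ell$, then $h\le C\rho_0$ and $\widehat z$ is constant on $I_j$. As a function of $z_s$, the remainder $E_s(v)$ has derivative at most $C\|z_s-\widehat z_s\|$. Pairing $s$ with $s+\ell$ gives $\mathcal E_j\le Ch(\|z_{s_j}-\widehat z_{s_j}\|+h)$. Again $\mathbb E\mathcal E_j^2\le Ch^2\rho_0^2$.

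Let $1\le\omega\le r_*/(2\rho)$. By Markov's inequality, the event
$$
\mathcal G_\omega=\big\{\|\widehat z_T-z_T\|\le\omega\rho,\quad\|\mathcal E\|_n\le\omega h\rho\big\}
$$
has probability at least $1-C\omega^{-2}$. On this event, for large $T$, the grid point $v^*$ nearest to $v_T$ is a candidate. Moreover, every candidate satisfies $\|\vartheta_s+u_s\|=\|z_s-v\|\le3r_*$ for $s\in(T-w,T]$.

*Step 2: the mean.* Fix a candidate $v$, and write $u=v_T-v$. By (9), $g_s$ varies by at most $Ch\rho$ on each $I_j$, and $\|u_{s_j}-u\|\le C\rho$. Also, $\vartheta_s$ varies by at most $Ch$ on $I_j$.

The derivative of $\Gamma(\vartheta,u')$ in $u'$ is bounded. Its first two derivatives in $\vartheta$ are at most $C\|u'\|$. Taylor expansion at $s_j$ therefore gives
$$
\Delta_j\big[v'_s+\Gamma(\vartheta_s,u_s)\big]=\big\{\nabla q(\vartheta_{s_j})-\nabla q(\vartheta_{s_j}+u_{s_j})\big\}\Delta_j\vartheta+O\big(h^2\|u\|+h\rho\big).
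$$
Next, $\Delta_j\vartheta=\nabla m_1(\theta_{s_j})\Delta_j\theta+O(h^2)$. So (3) gives $\|(\Delta_j\vartheta)_j\|_n\asymp h$ for large $T$. Using (11) and $h\to0$, we obtain on $\mathcal G_\omega$
$$
ch\|u\|-C\omega h\rho\le\|M(v)\|_n\le Ch\|u\|+C\omega h\rho.
$$
Call a candidate *distant* if $\|u\|\ge C_1\omega\rho$, where $C_1$ is a large constant. Every distant candidate satisfies $\|v-v^*\|\le2\|u\|$ and
$$
\|M(v)\|_n^2-\|M(v^*)\|_n^2\ge ch^2\|u\|^2,\qquad\|M(v)\|_n+\|M(v^*)\|_n\le Ch\|u\|. \tag{12}
$$

*Step 3: the noise.* Let $[X]$ denote the $L^{d+2}$ norm conditional on $Z^{(3)}$. For independent centred variables, the Marcinkiewicz–Zygmund inequality gives $[\sum_jX_j]\le C(\sum_j[X_j]^2)^{1/2}$.

The vectors $N_j^{(i)}(\cdot)$ are conditionally independent over $i$ and $j$. Since $\nabla q$ is bounded and Lipschitz,
$$
[N_j^{(i)}(v)]\le C\ell^{-1/2},\qquad[N_j^{(i)}(v)-N^{(i)}_j(v^*)]\le C\|v-v^*\|\ell^{-1/2}.
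$$
The conditional mean of $S(v)-S(v^*)$ is $\|M(v)\|_n^2-\|M(v^*)\|_n^2$. The remainder has two parts.

The part linear in the noise has norm at most $C(\|M(v)\|_n+\|M(v^*)\|_n)/\sqrt{n\ell}$. The other part is the average of the independent centred variables
$$
\langle N_j^{(1)}(v),N_j^{(2)}(v)\rangle-\langle N_j^{(1)}(v^*),N_j^{(2)}(v^*)\rangle.
$$
Each has norm at most $C\|v-v^*\|/\ell$, so their average has norm at most $C\|v-v^*\|/(\ell\sqrt n)$.

For a distant candidate, (10) and (12) bound the norm of the whole remainder by $Ch^2\rho\|u\|$. Markov's inequality now gives, on $\mathcal G_\omega$,
$$
\mathbb P\big(S(v)\le S(v^*)\mid Z^{(3)}\big)\le C(\rho/\|u\|)^{d+2}.
$$

*Step 4: summation.* At most $C(2^i\omega)^d$ grid points have $\|u\|$ between $2^iC_1\omega\rho$ and $2^{i+1}C_1\omega\rho$. Summing over $i\ge0$ shows that $\widehat v$ is distant with conditional probability at most $C\omega^{-2}$. Consequently,
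$$
\mathbb P\big(\|\widehat\theta-\theta_T\|>C\omega\rho\big)\le C\omega^{-2}.
$$
For $\omega>r_*/(2\rho)$, the same bound holds after increasing $C$, because $\Theta$ is bounded. Integrating over $\omega$ proves the proposition. ∎

### C.4 Choosing the patch and the tuning

Let $\ell_0\asymp T^{3/4}$ be a power of two, let $n_0=\lceil\log T\rceil$, and put $h_0=(\ell_0/T)^\alpha$. We work on the event of Appendix B.1 with $\eta=1/T$. Since $\alpha<\beta\le1$, we have
$$
\sqrt{\lambda/\ell_0}+h_0^2+(\ell_0/T)^\beta=o(h_0). \tag{13}
$$

*The patch.* Let $G$ consist of the last $\ell_0$ batches. By (3), some $j\le n_0$ has $\|\Delta_{\ell_0,j}\theta\|\ge A_0h_0$. Apply Theorem 2 to the two halves of $I_{\ell_0,j}$. By (13), every point of $\mathcal C_T(G)$ is within $o(1)$ of $\theta_T$, uniformly over $\mathcal R_T$.

Pick such a point. By the Lebesgue number lemma, we can select a patch containing a relative neighbourhood of it in $\Theta$, of a fixed radius. For large $T$, this patch contains $\theta_T$.

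*The roughness.* By (7), (13) and Taylor expansion,
$$
\Delta_{\ell_0,j}Z^{(1)}=\nabla m(\theta_{s})\Delta_{\ell_0,j}\theta+o(h_0)\qquad\text{for any }s\in I_{\ell_0,j}.
$$
By (3) and (4), the root mean square $\widehat h$ of these vectors over $j\le n_0$ satisfies $\widehat h\asymp h_0$. Let $\widehat\alpha$ be $\log\widehat h/\log(\ell_0/T)$, rounded to a multiple of $1/\log T$. Then $|\widehat\alpha-\alpha|\le C/\log T$, which leaves a bounded number of possible values.

The exponents defining $\rho,\ell,w,k$ are locally Lipschitz in $\alpha\in(0,\beta)$. Each possible value of $\widehat\alpha$ therefore gives a tuning that satisfies (8), with mesh of order $\rho$.

The final estimator is the patch estimator for the selected patch and the tuning computed from $\widehat\alpha$. If any step is undefined, it returns a fixed point of $\Theta$. Outside an event of probability $1/T$, it equals one of a bounded number of estimators covered by Proposition 2. Its risk is at most $C\rho+C/T\le C'\rho$. ∎

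## D Lower Bound in Theorem 4

We use Le Cam's method with mixtures [18, Chapter 2]. Suppose two priors on $\mathcal R_T$ give data laws with Kullback–Leibler divergence at most $1/2$. If the values of $\theta_T$ under the two priors are separated by $\xi_0$, then the minimax risk is at least $\xi_0/8$.

### D.1 Rough paths with free signs

For $k$ a power of two, define
$$
\psi_{k,j}(T-2kj+i)=-\sin\{\pi(i-\tfrac12)/k\},\qquad i=1,\dots,2k,
$$
and let $\psi_{k,j}$ vanish at all other integers. It sums to zero, so $\Delta_{k',j'}\psi_{k,j}=0$ whenever $k'>k$. Also,
$$
\Delta_{k,j}\psi_{k,j}=\frac{2}{k\sin(\pi/2k)}\ge1.
$$
For any signs, the sum $\sum_j\pm\psi_{k,j}$ is bounded by one and has Lipschitz constant at most $\pi/k$.

For a set $\mathcal K$ of powers of two not exceeding $T$, put
$$
W=\sum_{k\in\mathcal K}(k/T)^\alpha\sum_j\pm\psi_{k,j}.
$$
Choose the signs from coarse to fine scales, so that each term agrees in sign with the contribution of the coarser scales to $\Delta_{k,j}W$. Then $|\Delta_{k,j}W|\ge(k/T)^\alpha$ for all $k\in\mathcal K$ and all $j$. For any signs, summing geometric series gives $|W|\le C_\alpha$ and $|W_s-W_{s'}|\le C_\alpha(|s-s'|/T)^\alpha$.

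Fix a power of two $\ell\le T$, and put $h=(\ell/T)^\alpha$. Let $W^{\rm c}$ and $W^{\rm f}$ be built from the scales $k>\ell$ and $k\le\ell$, respectively. Increasing $C_\alpha\ge1$ if needed, we have
$$
|W^{\rm c}_s-W^{\rm c}_{s'}|\le C_\alpha h|s-s'|/\ell,\qquad|W^{\rm f}|\le C_\alpha h,\qquad|W^{\rm f}_T|\le C_\alpha T^{-\alpha}. \tag{14}
$$
Fix an interior point $a_*$ of $\Theta$, put $\varepsilon_2=1/(2C_\alpha)$, and let $\varepsilon_1>0$ be small. For signs $\xi=(\xi_j)$, define
$$
\theta^\xi_s=a_s+\xi_jo_s\quad(s\in I_{\ell,j}),\qquad a_s=a_*+\varepsilon_1\varepsilon_2W^{\rm c}_s\mathbf e,\qquad o_s=\varepsilon_1W^{\rm f}_s\mathbf e.
$$
For small $\varepsilon_1$, these paths stay in a closed ball in the interior of $\Theta$. They satisfy the Hölder bound in (3) with constant $A_1/2$.

They also satisfy $\|\Delta_{k,j}\theta^\xi\|\ge\varepsilon_1\varepsilon_2(k/T)^\alpha$ at every scale. For $k>\ell$, the fine part contributes zero. For $k\le\ell$, the fine part contributes at least $\varepsilon_1(k/T)^\alpha$ in norm, and the coarse part at most half that amount by (14).

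Assume $A_0\le\varepsilon_1\varepsilon_2/2$. For a sufficiently small constant $\varepsilon$, every path $\theta^\xi+u$ with
$$
\|u_s\|\le\varepsilon,\qquad\|u_s-u_{s'}\|\le\varepsilon(|s-s'|/T)^\alpha \tag{15}
$$
then lies in $\Theta$ and satisfies (3).

### D.2 The cases $\beta\le\alpha$, $\gamma=\gamma_3$ and $\gamma=\gamma_0$

Fix one path $\theta=\theta^\xi$, and take $\delta=0$.

For $\beta\le\alpha$ or $\gamma=\gamma_3$, shift the path by the constant $u=\varepsilon T^{-(\beta-\alpha)_+}\mathbf e$, and set $\delta'_s=H(\theta_s,u)$. The responses are unchanged. For $1\le|s-s'|\le T$, (6) gives
$$
\|\delta'_s-\delta'_{s'}\|\le C\varepsilon T^{-(\beta-\alpha)_+}(|s-s'|/T)^\alpha\le C\varepsilon(|s-s'|/T)^\beta.
$$
Both streams lie in $\mathcal R_T$ for small $\varepsilon$. The risk is therefore at least $cT^{-(\beta-\alpha)_+}$.

For $\gamma=\gamma_0$, keep $\delta=0$, put $k_0=T^{2\alpha/(2\alpha+1)}$, and add to the path
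$$
u_s=\varepsilon(k_0/T)^\alpha\big(1-(T-s)/k_0\big)_+\mathbf e.
$$
This perturbation satisfies (15). The divergence is at most $C\varepsilon^2k_0(k_0/T)^{2\alpha}=C\varepsilon^2$. The risk is therefore at least $cT^{-1/\gamma_0}$.

### D.3 The cases $\gamma=\gamma_1$ and $\gamma=\gamma_2$

We need a version of the standard moment comparison for Gaussian mixtures [22].

**Lemma 1.** *Let $X^0,X^1$ be random vectors on a common probability space, with $\|X^0\|,\|X^1\|\le R$ and $\|X^1-X^0\|\le R'$. Let $\mathbb Q_i$ be the law of $X^i$ plus an independent standard Gaussian vector. Then $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le R'^2/2$. If $R\le R_0$, then also*
$$
\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le C(R_0)\big(\|\mathbb E(X^1-X^0)\|^2+R^2R'^2\big),
$$
*where $C(R_0)$ does not depend on the dimension.*

*Proof.* The first bound follows from joint convexity of the divergence.

For the second, subtract $\mathbb EX^0$ from both vectors, so that their norms are at most $2R$. Let $\pi_i$ be the density of $\mathbb Q_i$, and let $\varphi$ be the standard Gaussian density. Jensen's inequality gives $\pi_0\ge e^{-2R^2}\varphi$.

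Use the identity $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,dy=e^{\langle x,x'\rangle}$ and expand the exponential. This gives
$$
\mathrm{KL}\le\chi^2\le e^{2R^2}\int\frac{(\pi_1-\pi_0)^2}{\varphi}=e^{2R^2}\sum_{k\ge1}\frac{\|\mathbb E(X^1)^{\otimes k}-\mathbb E(X^0)^{\otimes k}\|^2}{k!}.
$$
By telescoping, the norm in the $k$th term is at most $k(2R)^{k-1}R'$. Summing over $k\ge2$ proves the claim. ∎

Take $\rho,\ell,n,w$ as in (8). Let the signs $\xi_j$ be independent and uniform, and put
$$
u_s=\varepsilon\rho\big(1-(T-s)/w\big)_+\mathbf e.
$$
The first prior uses the path $\theta^\xi$ with $\delta=0$. The second uses the path $\theta^\xi+u$ with $\delta_s=H(a_s,u_s)$. This discrepancy cancels the effect of the shift on the coarse part of the path only.

*Membership in the class.* By (9), $\|u_s-u_{s'}\|\le C\varepsilon(|s-s'|/T)^\beta$. So (15) holds after decreasing $\varepsilon$. For $\Delta=|s-s'|$, we also have
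$$
\rho\|a_s-a_{s'}\|\le C(\ell/T)^{\beta-\alpha}\min\{(\Delta/T)^\alpha,\ h\Delta/\ell\}\le C(\Delta/T)^\beta.
$$
The last inequality uses the first term of the minimum when $\Delta\ge\ell$, and the second when $\Delta<\ell$. By (6), the discrepancy satisfies (1) for small $\varepsilon$. Both priors are thus supported on $\mathcal R_T$.

*Separation.* By (14), $\|o_T\|\le CT^{-\alpha}=o(\rho)$. For large $T$, the values of $\theta_T$ under the two priors are separated by at least $\varepsilon\rho/2$.

*Divergence.* Condition on the inputs, whose law is the same under both priors. The blocks $I_{\ell,j}$ are then independent, and the two laws differ only for $j\le n$.

In one such block, subtract $f(x_{s,i},a_s)$ from each observation and divide by $\sigma$. Under prior $\iota\in\{0,1\}$, the result is a standard Gaussian vector plus a vector $X^\iota$ with $2\ell K$ entries
$$
\sigma^{-1}\big\{f(x_{s,i},\,a_s+\iota u_s+\xi_jo_s)-f(x_{s,i},\,a_s+\iota u_s)\big\}.
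$$
The bounds on the first, second and third derivatives of $f$ give, respectively,
$$
\|X^\iota\|^2\le C\ell h^2,\qquad\|X^1-X^0\|^2\le C\varepsilon^2\rho^2\ell h^2,\qquad\|\mathbb E_\xi(X^1-X^0)\|^2\le C\varepsilon^2\rho^2\ell h^4.
$$
The last bound holds because the term linear in $\xi_jo_s$ has mean zero.

Apply the first bound of Lemma 1 if $\ell h^2>1$, and the second otherwise. The divergence of one block is at most $C\varepsilon^2\rho^2\min(\ell h^2,\ell^2h^4)$. Summing over the blocks and using (9), the total is at most
$$
C\varepsilon^2\min\{T\rho^{\gamma_1},\ (T\rho^{\gamma_2})^2\}\le C\varepsilon^2,
$$
because $\gamma$ equals $\gamma_1$ or $\gamma_2$. For small $\varepsilon$, Le Cam's bound gives risk at least $c\rho$. This completes the proof of Theorem 4. ∎

## E Limitations and Scope

The drift bound $D$ is an identifying assumption, and the procedures treat it as known. If the discrepancy can jump as much as the parameter, and at the same times, Theorem 1 shows that those jumps do not locate the parameter. Theorem 4 is a worst-case statement. A probabilistic assumption, such as independence between the parameter and the discrepancy, might allow recovery when $\beta\le\alpha$.

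The curvature condition excludes simulators that are linear in the parameter. The constants deteriorate as $\kappa$ decreases, and we have not optimized them. The bounds in Theorem 3 differ by a factor $\sqrt{\log(T/\eta)}$. Theorem 4 does not treat $\beta>1$ or adaptation to $\beta$.

We assume a known design distribution and a simulator that can be evaluated exactly. The procedures search over a $d$-dimensional grid or set, so they are suited to small $d$. This paper is theoretical and contains no experiments.
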